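# Average Consensus Without Shared Secrets: Shortest Cycles Determine the Time Needed for Privacy Against a Noisy Eavesdropper

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study continuous-time average consensus on a strongly connected and balanced graph when the agents share no secret and an eavesdropper records every edge with Ornstein–Uhlenbeck measurement noise of size $\eta$. The agents are noise-free and have arbitrary 1-Lipschitz dynamics. Their messages have fixed dimension and are linear in the state, up to arbitrary additive perturbations. We prove that, as $\eta\to0$, the least time needed to reach a fixed small accuracy while protecting agent $i$ is of order $(\log(1/\eta))^{1-1/g_i}$, where $g_i$ is the length of the shortest directed cycle through $i$. On undirected graphs the order is $\sqrt{\log(1/\eta)}$, far less than the time needed to amplify a signal that the eavesdropper cannot see. The lower bound comes from an attack on every algorithm in this class. The algorithm that attains it converges to the exact average in every run. It also protects every agent lying on a sufficiently short cycle of honest agents when the other agents collude with the eavesdropper.

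## I. Introduction

The standard consensus rule [1] sends each initial value over the network in the clear. Additive perturbations can hide these values from curious agents without changing the limit [2]–[4]. Xiong and Li [5] showed that a short scrambling phase, with a separate perturbation on each edge, protects every agent that has a neighbor other than the attacker.

An external eavesdropper who records all edges is harder to defeat. Encryption [7] relies on computational assumptions, and differential privacy rules out exact convergence [8]. Perturbation methods therefore assume that the agents already share something that the eavesdropper lacks. This is a set of constraint constants in [4], a common gain in [5], and the coupling weights in [6]. How the agents obtain this secret over the tapped network is left open.

Public discussion that is observed perfectly cannot create a secret [9], [10]. Measurements have finite precision, however, and noise can be used for key agreement [9] and for differential privacy [11]. Suppose that the eavesdropper's noise has size $\eta$. An agent can then send a perturbation at an amplitude well below $\eta$, and its neighbor can amplify it. With bounded gain, this takes time of order $\log(1/\eta)$. It is tempting to regard this as optimal, since on a shorter time scale a signal too small for the eavesdropper is also too small to move the agents.

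In this paper we show that the agents can do much better, and we determine the optimal order. We consider noise-free agents with 1-Lipschitz dynamics and additively perturbed messages of fixed dimension. The time needed to reach a fixed small accuracy while protecting agent $i$ is

$$
\Theta\big((\log(1/\eta))^{1-1/g_i}\big),
$$

where $g_i$ is the length of the shortest directed cycle through $i$. Equivalently, a network that runs for a long time $T$ can protect agent $i$ against measurements with order $T^{g_i/(g_i-1)}$ correct digits, and no more.

Specifically, our algorithm circulates random signals around a cycle on which two agents apply private gains. The eavesdropper learns essentially only the sum of these gains, whereas one of the two agents recovers the other's gain. The resulting shared numbers serve as edge-based perturbations. For the lower bound, the eavesdropper deliberately blurs its own record with exponentially growing noise. We show that the blurred record is almost the transcript of a public discussion, which cannot hide an initial value.

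The idea of confounding two private parameters in a noise-driven loop is due to Kish [12], and Liu [13] proposed a version with feedback and band-limited signals. Bennett and Riedel [14] showed that a perfect observer breaks such electromagnetic schemes, for example through their transients. They also noted that a noisy observer can be defeated by the distillation method of [9]. Our contribution is the quantitative law for bounded-gain dynamics, with all transients included and with a matching converse. The converse is related to conditional independence results for interacting diffusions [15], [16]. In those works the noise drives the system, whereas here it affects only the observer.

Section II gives the model and the main theorem. Section III presents and analyzes the algorithm, and Section IV proves the lower bound. Section V gives examples, and Section VI concludes.

## II. Problem Formulation

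There are $N\ge2$ agents on a directed graph $\mathcal G=(\mathcal V,\mathcal E)$ without self-loops. An edge $(i,j)$ carries signals from $i$ to $j$. Let $g_i\ge2$ be the length of the shortest directed cycle through $i$.

**Assumption 1.** $\mathcal G$ is strongly connected, and each node has equal in-degree and out-degree.

Agent $i$ holds an initial value $x_i\in[0,1]$ and a random seed $\omega_i$. The seeds are independent of each other and of $x=(x_1,\dots,x_N)$, so no secret is shared. Write $\bar x=N^{-1}\sum_i x_i$. An *algorithm* is a system

$$
\dot z_i=f_i(t,z_i,y_i^{in}),\qquad y_i^{out}=C_iz_i+p_i(t). \tag{1}
$$

Here $y_i^{in}$ and $y_i^{out}$ stack the signals on the edges entering and leaving $i$. The state $z_i$ has any finite dimension, and its first coordinate $\hat x_i$ is the agent's estimate of $\bar x$. The function $f_i$, the perturbation $p_i$ and the initial state $z_i(0)$ may depend measurably on $(x_i,\omega_i)$. The algorithm is public and may depend on $\mathcal G$ and $\eta$.

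**Assumption 2 (unit gain).** The constant matrices $C_i$ satisfy $\|C_i\|\le1$, the $f_i$ are measurable, and

$$
|f_i(t,z,y)-f_i(t,z',y')|\le|z-z'|+|y-y'|.
$$

The functions $f_i(\cdot,0,0)$ and $p_i$ are locally bounded, and $p_i$ is piecewise continuous.

Any other Lipschitz constant reduces to one by a change of the time unit. After this change, and with one copy of the state per outgoing edge, the continuous-time rule of [5] has the form (1). The amplitude and bandwidth of the perturbations are unrestricted.

The *external eavesdropper* records $y(t)+\nu(t)$ on every edge. The real coordinates of $\nu$ are independent stationary Ornstein–Uhlenbeck processes with mean zero and covariance $\eta^2e^{-|t-s|}$, independent of all initial values and seeds. The agents receive $y$ without noise or delay. We put

$$
K=\ln(1/\eta).
$$

The eavesdropper may collude with a set $\mathcal C$ of *honest-but-curious agents*. Their joint information set $\Phi_{\mathcal C}$ consists of the noisy record on $[0,\infty)$, together with the initial values, seeds and exact incoming signals of the members of $\mathcal C$.

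**Definition 1.** Let the initial values be independent and uniform on $[0,1]$. Fix $\epsilon>0$ and an integer $m$. Let $T_i(\eta)$ be the infimum of the times $T$ for which some unit-gain algorithm, with at most $m$ real signals per edge, has the following properties:

1. $\mathbb E(\hat x_j(T)-\bar x)^2\le\epsilon^2$ for every agent $j$.
2. Every estimate of $x_i$ from the noisy record on $[0,T]$ has mean square error at least $1/48$.

The second property asks only that a quarter of the prior variance survive. Our main result is the following.

**Theorem 1.** *Under Assumption 1, there is an integer $m_0(\mathcal G)$ with the following property. For every $m\ge m_0(\mathcal G)$ and $0<\epsilon\le1/(20N)$, there are constants $c,C>0$ such that, for every agent $i$ and all sufficiently small $\eta$,*

$$
c\,K^{1-1/g_i}\le T_i(\eta)\le C\,K^{1-1/g_i}.
$$

*The lower bound holds for every fixed $m\ge1$.*

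Two laws are called *$\delta$-close* if their total variation distance is at most $\delta$. We write $\|\cdot\|_F$ for the Frobenius norm and $\|b\|_{H^1}^2=\int_0^\infty(|b|^2+|\dot b|^2)\,dt$. Three standard facts will be used.

**Lemma 1 ([1]).** *Under Assumption 1, the normal rule $\dot\chi_i=\sum_{(j,i)\in\mathcal E}(\chi_j-\chi_i)$ keeps all values in the convex hull of the starting values and converges exponentially to their average.*

**Lemma 2 ([9], [10]).** *Suppose that two parties with independent data exchange finitely many messages, each a measurable function of the sender's data and the earlier messages. Then their data are conditionally independent given the messages.*

Indeed, conditioning on a function of one of two conditionally independent variables preserves conditional independence, and one applies this to each message in turn.

**Lemma 3.** *(a) For a deterministic $b\in H^1$, the laws of $\nu$ and $\nu+b$ are $\|b\|_{H^1}/\eta$-close.*

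*(b) Two centered circular complex Gaussian laws whose precision matrices $P,P'$ have spectra in $[1/2,2]$ are $2\|P-P'\|_F$-close.*

*Proof.* In (a), the Cameron–Martin formula gives the relative entropy

$$
\frac{|b(0)|^2}{2\eta^2}+\frac1{4\eta^2}\int_0^\infty|\dot b+b|^2dt\le\frac{\|b\|_{H^1}^2}{2\eta^2}.
$$

In (b), the relative entropy is the sum of $s-1-\ln s$ over the eigenvalues $s\ge1/4$ of $P^{-1/2}P'P^{-1/2}$. This is at most $2\sum(s-1)^2\le8\|P-P'\|_F^2$. Pinsker's inequality gives both claims. ∎

## III. Privacy Preserving Updating Rule and Privacy Analysis

Throughout this section, $o(1)$ refers to $\eta\to0$ with the graph and all design constants fixed. A complex signal stands for two real signals.

### A. Sharing a Number Around a Cycle

Consider a directed cycle with agents $0,1,\dots,\ell-1$, indexed modulo $\ell$. Agent $0$ is the *sender* and holds a gain $a\in[0,1]$. Agent $1$ is the *receiver* and holds a gain $b\in[0,1]$. Given constants $\Gamma\ge1$ and $\theta\in(0,1/2]$, set

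$$
M=\lceil4K\rceil,\quad \lambda=\frac{\Gamma}{\sqrt M},\quad \Omega=\lambda^{-2/\ell},\quad \tau=\frac{4\sqrt M}{\theta\Omega},\quad t_0=8\tau\sqrt M .
$$

Then $\tau\ge1$ and

$$
t_0=32\,\theta^{-1}\Gamma^{2/\ell}M^{1-1/\ell}. \tag{2}
$$

Let $\psi_n$ be the orthonormal Hermite functions. The waveforms

$$
\phi_n(t)=\tau^{-1/2}\,\psi_n\!\Big(\frac{t-t_0/2}{\tau}\Big)e^{\mathrm i\Omega t}
$$

are orthonormal in $L^2(\mathbb R)$. For $Y\in\mathbb C^{2M}$, define

$$
\mathcal SY=\sum_{n=0}^{2M-1}w_nY(n)\phi_n,\qquad w_n=\min\{1,e^{M-n}\},
$$

and let $W=\operatorname{diag}(w_0,\dots,w_{2M-1})$. The first $M$ modes are large enough for the agents to use. The remaining modes taper to a level below the eavesdropper's noise.

Agents $0$ and $1$ draw independent standard complex Gaussian vectors $\xi_0,\xi_1\in\mathbb C^{2M}$, and we write $\xi=(\xi_0,\xi_1)$. Agent $k$ sends $y_k=z_k+p_k$ to agent $k+1$, where $z_k(0)=0$ and

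$$
\dot z_k=\begin{cases}\mathrm i\,c_k\,y_{k-1},&t\le t_0,\\-z_k,&t>t_0.\end{cases} \tag{3}
$$

The gains and perturbations are

$$
c_0=a,\quad p_0=\Omega\lambda\,\mathcal S\xi_0,\qquad c_1=b,\quad p_1=\mathcal S\xi_1,
$$

with $c_k=1$ and $p_k=0$ for $k\ge2$.

The receiver correlates its input with its own perturbation and forms

$$
\hat a=\frac{\operatorname{Re}\int_0^{t_0}y_0\,\overline{p_1}\,dt}{\Omega\lambda^2|W\xi_1|^2}. \tag{4}
$$

To do this with bounded gain, it uses an untransmitted register $s$ with $s(0)=0$. Let $\Pi=1+\sup_t|p_1(t)|$, and let $\rho$ be the projection of

$$
t_0^{-1}\ln\frac{\Pi}{\Omega\lambda^2|W\xi_1|^2}
$$

onto $[-1,1]$. Both numbers depend only on the receiver's seed. The register follows $\dot s=\operatorname{Re}(y_0\overline{p_1})/\Pi$ on $[0,t_0]$, then $\dot s=\rho s$ on $(t_0,2t_0]$, and is constant afterwards. Thus $s(2t_0)=\hat a$ whenever the projection is inactive.

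We first show that, up to an error far below $\eta$, the system (3) solves a pair of algebraic equations.

**Lemma 4.** *There is a matrix $A$, independent of $a,b,\xi$, with $\|A-I\|\le2\theta$ and the following property for small $\eta$. Define $U,V\in\mathbb C^{2M}$ by*

$$
U=\xi_0+a\lambda A^{\ell-1}V,\qquad V=\xi_1+b\lambda AU, \tag{5}
$$

*and put $Y_0=\Omega\lambda U$ and $Y_k=(A/\Omega)^{k-1}V$ for $1\le k<\ell$. Then*

$$
\sum_k\|y_k-\mathcal SY_k\|_{H^1}\le e^{-M/2}|\xi|\le\eta^2|\xi|. \tag{6}
$$

*Proof.* We use the classical facts [17] that $|\psi_n|\le1$,

$$
\psi_n'=\sqrt{\tfrac n2}\,\psi_{n-1}-\sqrt{\tfrac{n+1}2}\,\psi_{n+1},\qquad
\sum_{n\ge0}2^{-n}\psi_n(r)^2=\frac{2}{\sqrt{3\pi}}\,e^{-r^2/3}.
$$

The last identity is a case of Mehler's formula. It implies

$$
|\psi_n(r)|\le e^{-M}e^{-r^2/24}\qquad(n\le2M,\ |r|\ge4\sqrt M). \tag{7}
$$

This range of $r$ corresponds to $t\notin(0,t_0)$.

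The derivative identity gives

$$
\frac d{dt}\mathcal SY=\mathrm i\Omega\,\mathcal S(I+E)Y-\frac{\sqrt M}{\tau}\,e^{1-M}\,Y(2M-1)\,\phi_{2M}, \tag{8}
$$

where $E$ is supported on the two diagonals adjacent to the main one. Since $1\le w_n/w_{n+1}\le e$,

$$
\|E\|\le\frac{(1+e)\sqrt M}{\Omega\tau}\le\theta.
$$

Take $A=(I+E)^{-1}$, so that $\|A-I\|\le2\theta$. Because $\lambda\to0$, the system (5) has a unique solution, and $|(U,V)|\le2|\xi|$.

Put $z_k^*=\mathcal SY_k-p_k$. Equation (5) and the identity $\Omega\lambda^2=\Omega^{1-\ell}$ show that, for every $k$,

$$
z_k^*=c_k\,\mathcal S(A/\Omega)Y_{k-1}.
$$

By (8), $\dot z_k^*$ equals $\mathrm i c_k\mathcal SY_{k-1}$ up to a remainder of $L^2$ norm at most $M^{O(1)}e^{-M}|\xi|$. By (7) and (8), a bound of the same form holds for $|z_k^*(0)|$, for $|z_k^*(t_0)|$, and for the $H^1$ norm of $z_k^*$ on $[t_0,\infty)$.

Let $e_k=z_k-z_k^*=y_k-\mathcal SY_k$. On $[0,t_0]$ we have $\dot e_k=\mathrm i c_ke_{k-1}$ up to the remainder above. Gronwall's inequality bounds both $|e_k(t_0)|$ and the $H^1$ norm of $e_k$ on $[0,t_0]$ by $M^{O(1)}e^{t_0-M}|\xi|$. For $t\ge t_0$ we have $z_k(t)=z_k(t_0)e^{t_0-t}$, so a bound of this form also holds on $[t_0,\infty)$. Finally, $t_0=o(M)$ by (2), which gives (6). ∎

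**Lemma 5.** *For every $\ell\ge2$ and $\beta\in(0,1)$, the constants $\Gamma,\theta$ can be chosen so that the following hold for all small $\eta$ and all $a,b\in[0,1]$.*

*(a) $|s(2t_0)-a|\le\beta$ with probability at least $1-\beta$.*

*(b) The noisy record of $y_0,\dots,y_{\ell-1}$ on $[0,\infty)$ is $\beta$-close to a law that depends on $(a,b)$ only through $a+b$.*

*Proof.* Below, $C$ denotes constants depending only on $\ell$. Note that $\|A^k-I\|\le C\theta$ for $0\le k\le\ell$.

(a) The event $\{|W\xi_1|^2\ge M/2,\ |\xi|^2\le5M\}$ has probability $1-o(1)$. On this event $1\le\Pi\le M^{O(1)}$, so the logarithm defining $\rho$ has absolute value $O(\ln M)=o(t_0)$. Hence $s(2t_0)=\hat a$.

By (6), (7) and orthonormality,

$$
\int_0^{t_0}y_0\overline{p_1}\,dt=\Omega\lambda\langle WU,W\xi_1\rangle+O(e^{-M/2}|\xi|^2).
$$

By (5), $|U-\xi_0-a\lambda\xi_1|\le C\lambda(\theta+\lambda)|\xi|$. On the same event, therefore,

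$$
|\hat a-a|\le\frac{|\langle W\xi_0,W\xi_1\rangle|}{\lambda|W\xi_1|^2}+C\theta+o(1).
$$

Given any $\xi_1$ with $|W\xi_1|^2\ge M/2$, the first term has second moment at most $1/(\lambda^2|W\xi_1|^2)\le2/\Gamma^2$. It thus exceeds $\beta/2$ with conditional probability at most $8/(\Gamma\beta)^2$.

(b) Condition on $\xi$ and apply Lemma 3(a) and (6). Replacing every $y_k$ by $\mathcal SY_k$ changes the law of the record by at most $\eta\,\mathbb E|\xi|=o(1)$. The new signals are a function of $(U,V)$ that does not involve $a$ or $b$.

By (5), $(U,V)$ is Gaussian with precision matrix $R^*R$, where

$$
R=I-\lambda\begin{bmatrix}0&aA^{\ell-1}\\ bA&0\end{bmatrix}.
$$

Expanding the product gives

$$
R^*R=I-\lambda(a+b)\begin{bmatrix}0&I\\ I&0\end{bmatrix}+\Delta,\qquad \|\Delta\|\le C\lambda(\theta+\lambda).
$$

These matrices have size $4M$, so $\|\Delta\|_F\le2C\Gamma(\theta+\lambda)$. By Lemma 3(b), deleting $\Delta$ changes the law by at most $4C\Gamma\theta+o(1)$. The resulting law depends only on $a+b$.

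Both claims follow by choosing first $\Gamma$ large and then $\theta$ small. ∎

**Remark 1.** The proof explains the exponent. Keeping the transients below $e^{-K}$ uses a time–bandwidth product of order $K$, and so a frequency $\Omega$ of order $K/t_0$. One trip around the cycle attenuates each mode by $\Omega^{-\ell}$. The receiver combines order $K$ modes and succeeds once $K\Omega^{-\ell}$ is a large constant. These relations give $t_0\asymp K^{1-1/\ell}$.

### B. The Algorithm and Its Convergence

Fix an integer $g\ge2$. A *loop* is a directed cycle of length at most $g$ with one marked edge. The tail of that edge is the sender and its head is the receiver. Let $\mathcal L$ be the set of loops. Let $B$ be the $N\times|\mathcal L|$ matrix whose column for a loop has $+1$ at the sender, $-1$ at the receiver, and zeros elsewhere. Different loops use separate signal coordinates and independent random draws.

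Given $\epsilon,\delta\in(0,1)$, choose in this order $\kappa\in(0,1)$, an integer $D\ge2$, and $\alpha,\beta\in(0,1)$ such that

$$
\frac{8N\kappa}{\epsilon}+\frac{2N^2}{\kappa D}\le\frac\delta2,\qquad |\mathcal L|(\alpha+2\beta)\le\frac\delta8, \tag{9}
$$

$$
\beta\le\frac{\alpha}{4D},\qquad |\mathcal L|\,\beta\,(3+|\mathcal L|D)^2\le\frac{\epsilon^2}2. \tag{10}
$$

Each loop uses the constants that Lemma 5 provides for this $\beta$. Let $t_1$ be twice the largest $t_0$ among the loops, or zero if there are none. By (2), $t_1=O(K^{1-1/g})$. Fix a Lipschitz function $\operatorname{rd}:\mathbb R\to[1,D]$ that equals $k$ on $[k-\frac14,k+\frac14]$ for $k=1,\dots,D$.

To *start a run* from a vector $\chi$, each agent $i$ drives a fresh transmitted register from zero at the constant rate $\chi_i$ for one time unit. The registers then follow the normal rule. The signals of a run are a deterministic function of $\chi$.

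> **Algorithm 1.** Average consensus without a shared secret.
>
> **Scrambling, from $t=0$, for each loop $e$:**
>
> 1. The sender draws $r_e$ uniformly from $\{1,\dots,D\}$ and sets $a=\alpha r_e/D$. The receiver draws $b$ uniformly from $[0,1]$. The cycle runs (3), and the receiver obtains $\hat r_e=\operatorname{rd}(Ds(2t_0)/\alpha)$.
> 2. In parallel, the sender draws $\vartheta_e$ uniformly from $[0,D]$. On another coordinate of the marked edge it sends $6\eta^2\vartheta_e\,t(1-t)$ during $[0,1]$, and zero afterwards. The receiver integrates this signal and then amplifies it at unit rate for time $2K$, obtaining $\vartheta_e$ exactly.
>
> **Convergence:**
>
> 3. Each agent $i$ draws $d_i$ uniformly from $[0,\epsilon/4]$. At time $t_1$, the agents start a first run from
> $$\chi_i=x_i+d_i+\kappa\Big(\sum_{e\text{ sent by }i}r_e-\sum_{e\text{ received by }i}\hat r_e\Big).$$
> 4. At time $2K+1$, they start a second run from $\chi'=x+B\vartheta$.
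> 5. Each agent sets $\hat x_i(0)=0$ and follows $\dot{\hat x}_i=o_i-\hat x_i$. Here $o_i$ is its register of the first run until time $3K$, and its register of the second run afterwards.

The first run provides the speed, and the second removes the remaining error. The number of signals per edge is bounded by an integer $m_0(\mathcal G)$. Keeping one copy of each transmitted register per outgoing edge gives $\|C_i\|\le1$.

All right-hand sides have a Lipschitz constant $L_0\ge1$ that is independent of $\eta$ and of the seeds. Slowing the clock by the factor $L_0$ yields Assumption 2. It multiplies times by $L_0$ and $H^1$ norms by at most $\sqrt{L_0}$. Lemma 3(a) is applied only to produce $o(1)$ terms, so this changes none of the arguments, and we keep the original clock in the notation.

**Theorem 2.** *Under Assumption 1, there is a constant $C=C(\mathcal G,\epsilon,\delta)$ such that the following holds for small $\eta$ and every $x\in[0,1]^N$. In every execution of Algorithm 1, all estimates converge to $\bar x$. Moreover,*

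$$
\mathbb E(\hat x_j(t)-\bar x)^2\le\epsilon^2\qquad\text{for all } j \text{ and all } t\ge CK^{1-1/g}.
$$

*Proof.* The columns of $B$ sum to zero. Hence the second run converges to $\bar x$ by Lemma 1, and so do the estimates.

The registers of both runs, and therefore the estimates, are bounded in absolute value by $2+|\mathcal L|D$. Suppose that $\hat r=r$. Then the first run converges exponentially to a value within $\epsilon/4$ of $\bar x$. Thus $|\hat x_j-\bar x|\le\epsilon/2$ from time $t_1+O(1)$ until time $3K$. For small $\eta$, the second run is within $\epsilon/2$ of $\bar x$ from time $3K$ on, so this bound persists.

By Lemma 5(a) and (10), the event $\hat r\ne r$ has probability at most $|\mathcal L|\beta$. It contributes at most $\epsilon^2/2$ to the mean square error. ∎

### C. Privacy Against Eavesdroppers Colluding with Curious Agents

For $\mathcal C\subset\mathcal V$, join two agents if they lie on a common directed cycle that has length at most $g$ and avoids $\mathcal C$. The resulting connected components of $\mathcal V\setminus\mathcal C$ are called *classes*.

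**Theorem 3.** *The following holds for Algorithm 1, for small $\eta$ and every $\mathcal C$. If $x,x'\in[0,1]^N$ agree on $\mathcal C$ and have the same sum over each class, then the laws of $\Phi_{\mathcal C}$ under $x$ and $x'$ are $\delta$-close.*

*Proof.* Call a loop *clean* if its cycle avoids $\mathcal C$. Give the attacker the following data, from which $\Phi_{\mathcal C}$ can be generated:

- the values $x_i,d_i$ for $i\in\mathcal C$, and all random draws of the loops that are not clean;
- the vectors $\chi$ and $\chi'$;
- the noisy records of Steps 1 and 2 for the clean loops.

First replace $\hat r$ by $r$ in $\chi$. This changes the law by at most $|\mathcal L|\beta$ and gives

$$
\chi=x+d+\kappa Br,\qquad \chi'=x+B\vartheta. \tag{11}
$$

Next condition on $r,\vartheta,d$ and on all draws of the loops that are not clean. The first two items are then fixed, and the records in the third item are independent.

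Since $0\le a\le\alpha$, the law of $a+b$ is $\alpha$-close to that of $b$. By Lemma 5(b), each record of Step 1 is therefore $(\alpha+\beta)$-close to a fixed law. By Lemma 3(a), each record of Step 2 is $O(\eta D)$-close to pure noise. We may thus replace the third item by independent data with a fixed law. By (9), the total change so far is at most $\delta/8+o(1)\le\delta/4$, under either $x$ or $x'$.

It remains to compare the first two items. The marked edges of the clean loops connect each class. Routing $x-x'$ along a spanning forest of these edges gives $x-x'=B\varphi$, where $\varphi$ is supported on fewer than $N$ clean loops and $|\varphi_e|\le N$. Rounding toward zero, write $\varphi=\kappa k+\varphi'$, with $k$ integral, $|k_e|\le N/\kappa$ and $|\varphi'_e|\le\kappa$.

The substitution

$$
(x,\ \vartheta,\ r,\ d)\longmapsto(x',\ \vartheta+\varphi,\ r+k,\ d+B\varphi')
$$

leaves both (11) and the first item unchanged. It shifts the uniform laws of $\vartheta,r,d$ by a total variation distance of at most

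$$
\frac{N^2}{D}+\frac{N^2}{\kappa D}+\frac{8N\kappa}{\epsilon}\le\frac\delta2.
$$

Adding the two earlier errors of $\delta/4$ proves the theorem. ∎

**Remark 2.** The last substitution is the usual argument for edge-based perturbations [3], [5]. What is new is that these perturbations are established on tapped edges. In [5], every agent knows the hidden gain, so one agent that colludes with the eavesdropper exposes the whole network. On an undirected graph, Theorem 3 with $g=2$ shows that such a coalition learns, up to $\delta$, only the sums over the connected components of the honest agents.

## IV. Privacy Disclosure Under Arbitrary Updating Rules

We now fix any algorithm satisfying Assumption 2, a time $T>0$, a target agent $i$, and another agent $j$. Write $g=g_i$, $u=y_i^{out}$ and $v=y_i^{in}$. Let $m_u,m_v$ be the dimensions of $u,v$, and put $m_i=m_u+m_v$.

Fix the initial values and seeds, and cut the network around $i$. Let $F(v)$ be the output of agent $i$ when it is fed a bounded measurable signal $v$. When the rest of the network is fed $u$, let $G(u)$ be the signal it returns to $i$, and let $X(u)$ be the resulting value of $\hat x_j(T)$. The actual signals satisfy $u=F(v)$ and $v=G(u)$. The values of $F$ and $G$ at time $t$ depend only on the input on $[0,t)$.

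For $\mu\ge4$, define

$$
\|w\|_\mu^2=\int_0^Te^{-2\mu t}|w(t)|^2dt,\qquad\gamma=(2/\mu)^{g-2}\le1.
$$

**Lemma 6.** *For any two inputs $v,v'$ and any two inputs $u,u'$,*

$$
\Big\|\frac d{dt}\big(F(v)-F(v')\big)\Big\|_\mu\le2\|v-v'\|_\mu, \tag{12}
$$

$$
\Big\|\frac d{dt}\big(G(u)-G(u')\big)\Big\|_\mu\le4\gamma\|u-u'\|_\mu, \tag{13}
$$

$$
|X(u)-X(u')|^2\le2e^{2\mu T}\|u-u'\|_\mu^2. \tag{14}
$$

*Proof.* Let $\Delta$ denote the difference between the two executions. The perturbations cancel in this difference, and $\Delta z_l(0)=0$ for each simulated agent $l$. Young's convolution inequality gives $\|\Delta z_l\|_\mu\le\|\Delta\dot z_l\|_\mu/\mu$. Together with Assumption 2, this yields

$$
\|\Delta\dot z_l\|_\mu\le2\|\Delta y_l^{in}\|_\mu,\qquad
\|\Delta y_l^{out}\|_\mu\le\frac2\mu\|\Delta y_l^{in}\|_\mu. \tag{15}
$$

Taking $l=i$ proves (12).

For the rest of the network, set $\Delta y_i^{out}=u-u'$. Let $J_k^2$ be the sum of $\|\Delta y_l^{out}\|_\mu^2$ over the agents $l$ at directed distance at least $k$ from $i$. Every in-neighbor of such an agent is at distance at least $k-1$. Hence (15) gives $J_k\le(2/\mu)J_{k-1}$ for $k\ge1$. In particular,

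$$
J_0^2=\|u-u'\|_\mu^2+J_1^2\le\|u-u'\|_\mu^2+J_0^2/4,
$$

so $J_0\le2\|u-u'\|_\mu$.

The in-neighbors of $i$ are at distance at least $g-1$ from $i$. The left side of (13) is therefore at most $2J_{g-2}\le2\gamma J_0$, which proves (13). Finally, the Cauchy–Schwarz inequality gives

$$
|\Delta z_j(T)|^2\le\frac{e^{2\mu T}}{2\mu}\|\Delta\dot z_j\|_\mu^2\le\frac{e^{2\mu T}}{8}\,4J_0^2,
$$

and (14) follows. ∎

**Theorem 4.** *Let Assumptions 1 and 2 hold. Suppose that the initial values are random in $[0,1]$, that $x_i$ is independent of the other initial values, and that $\mathbb E(\hat x_j(T)-\bar x)^2\le\epsilon^2$ for some $j\ne i$. For $\delta\in(0,1)$, set*

$$
\mu=\max\Big\{4,\ 2\big(m_iT/\delta^2\big)^{1/(g_i-1)}\Big\}.
$$

*From its noisy record on $[0,T]$ of the edges at $i$, the eavesdropper can estimate $x_i$ with mean square error at most*

$$
2N^2\epsilon^2+4\delta+N^2m_i^2\,\delta^{-2}(T+1)\,e^{2\mu T}\eta^2. \tag{16}
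$$

*Proof.* Divide $[0,T]$ into equal steps of length $h$, with grid points $kh$. For a signal or sequence $w$, let $w^h$ be the step function that holds each grid value until the next grid point. In this proof, $o(1)$ refers to $h\to0$. Write $y=(u,v)$, and let $\nu=(\nu_u,\nu_v)$ be the noise on these signals. Since $y$ is bounded and piecewise continuous, $\|y^h-y\|_\mu\to0$ in every execution.

*Step 1: two experiments.* Put

$$
\sigma=\frac{\sqrt{m_i}\,\eta}{\delta},\qquad s_k=\int_{kh}^{(k+1)h}e^{2\mu t}dt.
$$

Let $\zeta=(\zeta_u,\zeta_v)$ be a centered Gaussian random walk with independent coordinates and $\zeta[0]=0$, independent of everything else. Its increment from $k$ to $k+1$ has variance $\sigma^2s_k$ in each $u$-coordinate and $\gamma\sigma^2s_k$ in each $v$-coordinate.

In the first experiment, the eavesdropper blurs its samples and obtains

$$
q[k]=y(kh)+\nu(kh)+\zeta[k]. \tag{17}
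$$

In the second experiment, the blurred samples themselves drive the agents:

$$
\begin{aligned}
q_u[k]&=F(q_v^h)(kh)+\nu_u(kh)+\zeta_u[k],\\
q_v[k]&=G(q_u^h)(kh)+\nu_v(kh)+\zeta_v[k].
\end{aligned} \tag{18}
$$

The right sides of (18) use only earlier samples of $q$, so this is a well-defined recursion. Let $\mathsf P$ and $\mathsf Q$ be the laws of $(x,\omega,q)$ in the two experiments.

*Step 2: the experiments are close.* Condition on $(x,\omega,\nu)$. Then $q[0]$ is the same in both experiments. Given $q[0],\dots,q[k]$, the next sample is Gaussian in both, with the same covariance. The two means differ by the increments over $[kh,(k+1)h]$ of

$$
D_u=F(q_v^h)-F(v),\qquad D_v=G(q_u^h)-G(u).
$$

By Cauchy–Schwarz, the squared increment of $D_u$ is at most $s_k\int_{kh}^{(k+1)h}e^{-2\mu t}|\dot D_u|^2dt$, and likewise for $D_v$.

Let $\mathrm{KL}$ be the conditional relative entropy of (17) with respect to (18). Let $\mathbb E_\zeta$ denote expectation over $\zeta$ in (17). The chain rule and Lemma 6 give

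$$
\mathrm{KL}\le\mathbb E_\zeta\Big[\frac{\|\dot D_u\|_\mu^2}{2\sigma^2}+\frac{\|\dot D_v\|_\mu^2}{2\gamma\sigma^2}\Big]
\le\frac{2}{\sigma^2}\mathbb E_\zeta\|q_v^h-v\|_\mu^2+\frac{8\gamma}{\sigma^2}\mathbb E_\zeta\|q_u^h-u\|_\mu^2 .
$$

In (17) we have $q^h-y=r+\zeta^h$, where $r=y^h-y+\nu^h$ is fixed by the conditioning. Also,

$$
\mathbb E\|\zeta_u^h\|_\mu^2\le\frac{m_u\sigma^2T}{2\mu},\qquad
\mathbb E\|\zeta_v^h\|_\mu^2\le\frac{m_v\gamma\sigma^2T}{2\mu}. \tag{19}
$$

Since $\zeta$ is centered, it follows that

$$
\mathrm{KL}\le\frac{4m_i\gamma T}{\mu}+\frac{8\|r\|_\mu^2}{\sigma^2}.
$$

The first term equals $2m_iT(2/\mu)^{g-1}$, which is at most $2\delta^2$ by the choice of $\mu$. Pinsker's inequality bounds the conditional total variation distance by $\min\{1,\delta+2\|r\|_\mu/\sigma\}$.

Now average over $(x,\omega,\nu)$. We have $\mathbb E\|\nu^h\|_\mu^2\le m_i\eta^2/8$, and the contribution of $y^h-y$ vanishes by bounded convergence. Hence

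$$
\mathsf P\text{ and }\mathsf Q\text{ are }(2\delta+o(1))\text{-close}. \tag{20}
$$

*Step 3: the other agents together can estimate $x_i$.* Let $Z$ be the projection of $NX(q_u^h)-\sum_{l\ne i}x_l$ onto $[0,1]$. It is a function of $q$ and of the initial values and seeds of the agents other than $i$. In the first experiment, (14) gives

$$
(Z-x_i)^2\le2N^2(X(u)-\bar x)^2+8N^2e^{2\mu T}\big(\|y^h-y\|_\mu^2+\|\nu_u^h+\zeta_u^h\|_\mu^2\big).
$$

The left side is at most one, so bounded convergence again removes the term $y^h-y$. Using (19), we obtain

$$
\mathbb E_{\mathsf P}(Z-x_i)^2\le2N^2\epsilon^2+N^2m_ie^{2\mu T}(\eta^2+\sigma^2T)+o(1). \tag{21}
$$

*Step 4: the eavesdropper can do almost as well.* The recursion (18) is a discussion between two parties with independent data. One holds $(x_i,\omega_i,\nu_u,\zeta_u)$. The other holds $(\nu_v,\zeta_v)$ and all remaining initial values and seeds.

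Let $\pi(q)=\mathbb E_{\mathsf Q}[x_i\mid q]$, chosen with values in $[0,1]$. By Lemma 2, $\pi(q)$ is also the conditional mean of $x_i$ given $q$ and the second party's data. Therefore

$$
\mathbb E_{\mathsf Q}(\pi(q)-x_i)^2\le\mathbb E_{\mathsf Q}(Z-x_i)^2.
$$

Both squared errors lie in $[0,1]$, so two applications of (20) give

$$
\mathbb E_{\mathsf P}(\pi(q)-x_i)^2\le\mathbb E_{\mathsf P}(Z-x_i)^2+4\delta+o(1).
$$

The eavesdropper can produce (17) from its record. The conditional mean of $x_i$ given that record is thus at least as accurate as $\pi(q)$, for every $h$. Substituting (21) and letting $h\to0$ proves (16). ∎

**Remark 3.** The proof uses only that the noise coordinates are independent of each other and of the agents' data, with second moments at most $\eta^2$. It places no bound on the state dimensions or on the perturbations. It also allows the agents other than $i$ to share secrets. The observers in [4] and the reconstruction formula in [5] are derived for particular updating rules, whereas Theorem 4 applies to every unit-gain rule of the form (1).

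We can now prove the main result.

*Proof of Theorem 1.* (Lower bound) Suppose that an algorithm and a time $T$ satisfy Definition 1. Then $T>0$, because an estimate of $\bar x$ based on one agent's own data has mean square error at least $1/(12N^2)>\epsilon^2$.

Apply Theorem 4 with $\delta=1/800$. The first two terms of (16) sum to at most $1/100$, so the third must exceed $1/100$. Since $m_i\le2Nm$, taking logarithms gives

$$
K\le C'\big(1+T^{g_i/(g_i-1)}\big),
$$

where $C'$ depends only on $N$ and $m$. Hence $T\ge cK^{1-1/g_i}$ for small $\eta$.

(Upper bound) Use Algorithm 1 with $g=g_i$ and $\delta=1/48$. Theorem 2 gives the required accuracy at time $CK^{1-1/g_i}$.

Let $j\ne i$ lie on a shortest cycle through $i$. Reveal to the eavesdropper the sum $x_i+x_j$ and all other initial values. By Theorem 3 with $\mathcal C=\emptyset$, its record is $\delta$-close to the record obtained when both $x_i$ and $x_j$ are replaced by their mean. The law of the latter record depends only on the revealed data. Every estimate of $x_i$, which we may take in $[0,1]$, therefore has mean square error at least

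$$
\mathbb E\operatorname{Var}(x_i\mid x_i+x_j)-\delta=\frac1{24}-\frac1{48}=\frac1{48}.\qquad∎
$$

## V. Examples

By Theorems 2–4, the time needed to protect all agents simultaneously has order $K^{1-1/g}$ with $g=\max_ig_i$. The table lists three cases, together with what Algorithm 1 discloses, up to $\delta$, to an eavesdropper acting alone.

| Graph | $g$ | Optimal order of time | Disclosed |
|---|---|---|---|
| Connected undirected graph | $2$ | $K^{1/2}$ | the average |
| Directed ring of $N$ agents | $N$ | $K^{1-1/N}$ | the average |
| Directed torus $\mathbb Z_3\times\mathbb Z_n$, $n>3$ | $3$ | $K^{2/3}$ | the sum over each directed triangle |

The directed and undirected rings with $N\ge3$ both meet the condition of [5] for privacy against one curious agent. Against a noisy eavesdropper, their optimal times have different exponents.

On the torus, running Algorithm 1 with $g=n$ also hides the triangle sums, in time $O(K^{1-1/n})$. Our lower bound concerns individual values and does not show that this longer time is necessary.

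## VI. Conclusions

For unit-gain consensus dynamics with additively perturbed messages of fixed dimension, a shared secret is unnecessary when the eavesdropper has small Ornstein–Uhlenbeck measurement noise. Reaching a fixed small accuracy while protecting agent $i$ then takes time of order $(\log(1/\eta))^{1-1/g_i}$. This order is attained together with exact asymptotic convergence.

The result is asymptotic in $\eta$, and its constants have not been optimized. It assumes that the agents themselves receive signals without noise or delay. The optimal time for hiding group sums on directed graphs remains open, as does the case of agents that are as noisy as the eavesdropper.
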